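\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\e}{\mathbf e}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathsf T}
\newcommand{\raw}{f_{\mathrm{raw}}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ideg}{ideg}
\DeclareMathOperator{\Tr}{Tr}

\title{Intrinsic Degree and Extension Dependence\\ in Finite-Field Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inversion in $\F_{2^n}$, with the basis supplied as an input, is the map
$(P,u)\mapsto P^{-1}J_n(Pu)$, where $P$ is an invertible binary matrix.
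Zhang and Zhang extended it to singular matrices by the adjugate and proved
that this extension has degree at most $3(n-1)$ and joint ANF leap at least
$n$. We show that both bounds are equalities for every $n\ge2$, and we
determine how far other extensions can move them. For $n\ge3$, the least
degree of an extension is exactly $3n-5$, and the leaps of the extensions are
exactly $1,2,\ldots,n+1$. The degree result is a case of a formula for the
least degree of $P^{-1}\Phi(Pu)$ that holds for every nonzero map
$\Phi:\F_2^n\to\F_2^n$. Its main parameter is the degree of
$x\wedge\Phi(x)$, and its main lower bound comes from a sum over invertible
tridiagonal matrices. For $n\ge4$, the answer is $3n-3$ for all but a
$2^{-n(n-1)/2}$ fraction of maps and at most $3n-5$ for the rest. The AES
S-box belongs to the first class, and every involution belongs to the second.
\end{abstract}

\section{Introduction}\label{sec:intro}

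The algebraic normal form (ANF) of a Boolean map is determined by its values
on all binary inputs. Many tasks, however, are defined on only some of these
inputs. A matrix that describes a change of basis, for example, has to be
invertible. Such a task acquires an ANF only after values have been assigned
to the invalid inputs, and any complexity measure read from the ANF may
depend on that assignment. It is therefore natural to ask which part of the
measured complexity is forced by the task and which part comes from the
extension.

\subsection{Algebraic Degree on Restricted Domains}

Let $J_n$ denote inversion in $\F_{2^n}$, written in a fixed basis. Zhang and
Zhang~\cite{ZZa} compared the \emph{reference}, \emph{mixed representation},
and \emph{complete raw} formulations
\[
J_n(u),\qquad J_n(Pu),\qquad P^{-1}J_n(Pu).
\]
On the full matrix space, the first two have degrees $n-1$ and $2(n-1)$.
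Their joint ANF leaps, defined in~\cite{ZZa} by analogy with the Fourier leap
of Abbe et al.~\cite{ABM}, are $1$ and $2$. For the third formulation, Zhang
and Zhang used the extension
\[
\raw(P,u)=\adj(P)J_n(Pu)
\]
and proved that its degree is at most $3(n-1)$ and its leap is at least $n$.
They found equality by computation for $n=3,4$. They left open both the
values for general $n$ and the development of an ANF measure intrinsic to the
invertible matrices, on which their learning experiments take place. Their
subsequent paper~\cite{ZZb} treats the basis symmetries of the AES S-box and
related maps.

The closest work on the restricted domain is due to Huang~\cite{Huang}, who
proved that the least degree of a nonzero Boolean function vanishing on
$\GL_n(\F_2)$ is $n$. Consequently, a function of $P$ has at most one
extension of degree less than $n$. The degree of $\raw$ in the entries of $P$
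reaches $2n-2$, where this uniqueness fails. In a different direction,
Carlet, Feukoua, and S\u{a}l\u{a}gean~\cite{CFS} studied when inversion and
other vectorial functions lose degree on affine subspaces.

\subsection{Intrinsic Degree and Extension Dependence}

We consider all extensions at once and ask two questions.

\medskip\noindent
\textbf{Question 1 (Intrinsic degree).}
What is the least degree of a polynomial map that computes the raw task for
every valid basis? Which property of the underlying operation determines it?

\medskip\noindent
\textbf{Question 2 (Extension dependence).}
What are the exact degree and leap of the adjugate extension, and which leaps
can other extensions have?

\medskip
A lower bound for Question~1 cannot be proved by finding a large monomial in
one ANF, since changing the values at singular matrices may remove it. We
will see that all monomials of the two highest degrees of $\raw$ can be
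removed in this way.

\subsection{Conjugated Maps as a General Model}

We answer Question~1 with inversion replaced by an arbitrary map
$\Phi:\F_2^n\to\F_2^n$. The degree of $\Phi$ alone does not determine the
answer. If $\Phi(x)=g(x)x$ for a Boolean function $g$, then
\[
P^{-1}\Phi(Pu)=g(Pu)u,
\]
and no matrix inversion is needed. The exterior product $x\wedge\Phi(x)$
vanishes on such maps, and its degree measures how much of $\Phi$ must pass
through $P^{-1}$.

\subsection{Two Groups of Theorems}

\noindent\textbf{Intrinsic degree.}
Let $\Phi\ne0$ have degree $d$, and let $x\wedge\Phi(x)$ have degree $w$. We
prove that the least degree of an extension of $P^{-1}\Phi(Pu)$ is
\[
\max\{\,n+2w-3,\ 2d-1+\varepsilon\,\},
\]
where $\varepsilon\in\{0,1\}$ is explicit and is zero unless $d=n-1$. For a
typical map, $w=n$. For an involution, the values of $x\wedge\Phi(x)$ cancel
in pairs, which forces $w\le n-1$. Inversion has $w=n-1$, and the formula
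gives $3n-5$ for $n\ge3$.

\medskip\noindent\textbf{Extension dependence.}
The adjugate extension has degree $3(n-1)$ and leap $n$ in every dimension
$n\ge2$. For $n\ge3$, its degree is thus within two of the optimum. Its leap
has no comparable stability: an extension of optimal degree can have leap
$1$.

\subsection{Contributions}

\begin{itemize}
\item \textbf{An exact formula for every map.}
Theorem~\ref{thm:main} determines the intrinsic degree of $P^{-1}\Phi(Pu)$.
Corollary~\ref{cor:gap} characterizes the maps that require degree $3n-3$ and
shows that the value $3n-4$ never occurs for $n\ge4$.

\item \textbf{The optimal degree of inversion.}
For $n\ge3$, the intrinsic degrees of the three formulations are
\[
n-1\;\longrightarrow\;2n-2\;\longrightarrow\;3n-5
\]
(Theorem~\ref{thm:inversion}). If the input matrix is $P^{-1}$ instead of
$P$, they become $n-1$, $n$, and $n+1$ (Proposition~\ref{prop:reverse}).

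\item \textbf{The adjugate values and all possible leaps.}
Corollary~\ref{cor:adjdeg} and Theorem~\ref{thm:adjleap} prove the two
equalities suggested in~\cite{ZZa}. Theorem~\ref{thm:leaps} shows that, for
$n\ge3$, the leaps of the extensions of the raw task are exactly
$1,\ldots,n+1$.
\end{itemize}

\section{Extensions and the Wedge Map}\label{sec:framework}

This section defines intrinsic degree and the quantities that determine it.
Throughout, $n\ge2$, $V=\F_2^n$, and $[n]=\{1,\ldots,n\}$. We write $\e_i$
for the standard basis vectors, $E_{ij}$ for the matrix units,
$x_I=\prod_{i\in I}x_i$ for monomials, and $\delta_y$ for the indicator
function of $y\in V$. Sums of function values are taken in characteristic
two. The degree of a Boolean map is the largest degree of a monomial in the
ANF of one of its coordinates, and $\deg0=-\infty$.

\subsection{Valid inputs and intrinsic degree}

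\begin{definition}[Intrinsic degree]
Let $\D=\GL_n(\F_2)\times V$. An \emph{extension} of a map $f:\D\to\F_2^k$ is
a map on $\F_2^{n\times n}\times V$ that agrees with $f$ on $\D$. The
\emph{intrinsic degree} $\ideg f$ is the least degree of an extension, in the
$n^2+n$ variables $p_{ij},u_j$.
\end{definition}

Adding or multiplying extensions gives
\[
\ideg(f+g)\le\max\{\ideg f,\ideg g\},\qquad
\ideg(fg)\le\ideg f+\ideg g .
\]
In particular, $\ideg(f+g)=\ideg f$ whenever $\ideg g<\ideg f$.

\begin{definition}[Conjugation map]
For $\Phi:V\to V$, define $C_\Phi:\D\to V$ by
\[
C_\Phi(P,u)=P^{-1}\Phi(Pu).
\]
\end{definition}

The map $C_\Phi$ depends additively on $\Phi$. Its \emph{adjugate extension}
$\adj(P)\Phi(Pu)$ gives
\begin{equation}\label{eq:naive}
\ideg C_\Phi\le\deg\bigl(\adj(P)\Phi(Pu)\bigr)\le n-1+2\deg\Phi .
\end{equation}
For fixed $A\in\GL_n(\F_2)$ we have
$C_{A^{-1}\Phi A}(P,u)=C_\Phi(AP,u)$. Hence conjugating $\Phi$ by a linear
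map preserves $\ideg C_\Phi$.

Our lower bounds use the summation principle behind Reed--Muller duality and
higher-order differentials~\cite{CarletBook,Lai}. A monomial has nonzero sum
over $\F_2^k$ exactly when it involves all $k$ variables. The sum of a
function over $\F_2^k$ is therefore the coefficient of the full monomial in
its ANF. Similarly, summing over $k$ of the variables lowers the degree by at
least $k$.

\begin{lemma}[Affine summation test]\label{lem:test}
Let $\iota:\F_2^k\to\F_2^{n\times n}\times V$ be an affine map.
\begin{enumerate}
\item[(a)] If $f$ is defined on the whole space and
$\sum_t f(\iota(t))\ne0$, then $\deg f\ge k$.
\item[(b)] If $f$ is defined on $\D$, the image of $\iota$ lies in $\D$, and
$\sum_t f(\iota(t))\ne0$, then $\ideg f\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $f\circ\iota$ has degree $k$, and an affine substitution cannot raise
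the degree. For (b), apply (a) to each extension.
\end{proof}

\subsection{Wedge degree and the moment matrix}

\begin{definition}[Wedge degree]
The \emph{wedge map} of $\Phi:V\to V$ is
$\omega_\Phi(x)=x\wedge\Phi(x)\in\Lambda^2V$. Its coordinates are
\[
x_i\Phi_j(x)+x_j\Phi_i(x),\qquad i<j.
\]
The \emph{wedge degree} of $\Phi$ is $w(\Phi)=\deg\omega_\Phi$.
\end{definition}

Since $\omega_\Phi(0)=0$, the wedge degree belongs to
$\{-\infty,1,\ldots,n\}$. It is at most $\deg\Phi+1$, and a nonzero constant
map has wedge degree $1$. Conjugating $\Phi$ by a linear map composes
$\omega_\Phi$ with invertible linear maps on both sides, so it preserves
$w(\Phi)$.

\begin{definition}[Moment matrix]
The \emph{moment matrix} of $\Phi$ is
\[
M(\Phi)=\sum_{x\in V}x\,\Phi(x)^{\T}.
\]
We set $\varepsilon(\Phi)=1$ if $\deg\Phi=n-1$ and $M(\Phi)$ is not
alternating, and $\varepsilon(\Phi)=0$ otherwise. Here \emph{alternating}
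means symmetric with zero diagonal.
\end{definition}

\begin{lemma}[Properties of the moment matrix]\label{lem:moment}
Let $\Phi:V\to V$ and $M=M(\Phi)$.
\begin{enumerate}
\item[(a)] $w(\Phi)=n$ if and only if $M$ is not symmetric.
\item[(b)] If $\Phi$ is an involution, then $M$ is symmetric, and its
diagonal is the sum of the fixed points of $\Phi$.
\item[(c)] If $\deg\Phi\le n-1$, then $M_{ij}$ is the coefficient of
$x_{[n]\setminus\{i\}}$ in $\Phi_j$. Moreover, if
$q_1^{\T},\ldots,q_n^{\T}$ are the rows of $P^{-1}$, then
\begin{equation}\label{eq:hyperplane}
\sum_{u:\,u_i=0}C_\Phi(P,u)_j=q_i^{\T}Mq_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient of $x_{[n]}$ in $x_i\Phi_j+x_j\Phi_i$ is $M_{ij}+M_{ji}$,
which proves (a).

For (b), a two-element orbit $\{x,y\}$ contributes the alternating matrix
$xy^{\T}+yx^{\T}$. A fixed point $x$ contributes the symmetric matrix
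$xx^{\T}$, whose diagonal is $x$.

For (c), $M_{ij}$ is the coefficient of $x_{[n]}$ in $x_i\Phi_j$, and
$\Phi_j$ has no term of degree $n$. This gives the first assertion. The
substitution $x=Pu$ turns the left side of~\eqref{eq:hyperplane} into
\[
\sum_{x\in V}(1+q_i^{\T}x)\,\Phi(x)^{\T}q_j .
\]
This equals $q_i^{\T}Mq_j$ because $\sum_x\Phi(x)=0$.
\end{proof}

Part (b) exchanges the input and output of a permutation inside a sum. Boura
and Canteaut~\cite{BC} used this device to bound the degrees of compositions.

\section{Intrinsic Degree of Conjugated Maps}\label{sec:degree}

We first treat the two basis conversions separately, using bidiagonal
matrices. We then prove the main lower bound, in which they interact, using
tridiagonal matrices. A degree reduction supplies the matching upper bound.

\subsection{Bidiagonal matrices and a single conversion}

The proofs in this subsection restrict to affine spaces of triangular
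matrices, as in~\cite[Proposition~3.3]{Huang}. The first lemma is also a
consequence of that proposition.

\begin{lemma}[Output conversion]\label{lem:output}
For $0\ne y\in V$, the function $(P^{-1}y)_n$ has intrinsic degree $n-1$.
\end{lemma}

\begin{proof}
The adjugate gives the upper bound. Choose $A\in\GL_n(\F_2)$ with $A\e_1=y$,
and put
\[
P=A\Bigl(I+\sum_{r=1}^{n-1}t_rE_{r+1,r}\Bigr).
\]
These matrices are invertible and $(P^{-1}y)_n=t_1\cdots t_{n-1}$.
Lemma~\ref{lem:test} gives the lower bound.
\end{proof}

\begin{lemma}[Input conversion]\label{lem:input}
If $\Phi$ has degree $d$ with $1\le d\le n-1$, then
\[
\ideg\Phi(Pu)=2d,\qquad \deg\bigl(\det(P)\Phi(Pu)\bigr)=n+2d .
\]
\end{lemma}

\begin{proof}
Both upper bounds hold because the coordinates of $Pu$ are quadratic. Choose
a permutation matrix $A$ such that some coordinate $h$ of $\Phi\circ A$
contains $x_2\cdots x_{d+1}$. Put
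\[
P=A\Bigl(\operatorname{diag}(s_1,\ldots,s_n)+\sum_{r=1}^{d}t_rE_{r+1,r}\Bigr),
\qquad u=(u_1,\ldots,u_d,0,\ldots,0)^{\T}.
\]

First fix $s_1=\cdots=s_n=1$, so that $P$ is invertible, and let
$z=A^{-1}Pu$. The variable $t_r$ occurs only in $z_{r+1}=u_{r+1}+t_ru_r$. A
monomial $z_I$ thus sums to zero over $t$ unless
$I\supseteq\{2,\ldots,d+1\}$. Since $\deg h\le d$, exactly one monomial of
$h$ survives, and
\[
\sum_t h(z)=u_1\cdots u_d,\qquad \sum_{t,u}h(z)=1 .
\]
Lemma~\ref{lem:test}(b) gives the first lower bound.

Now let $s$ vary. As $\det P=s_1\cdots s_n$, the sum of $\det(P)h(A^{-1}Pu)$
over $(s,t,u)$ is also $1$. Lemma~\ref{lem:test}(a) gives the second lower
bound.
\end{proof}

\begin{corollary}[Degree of the adjugate extension]\label{cor:adjdeg}
If $\Phi$ has degree $d$ with $1\le d\le n-1$, then $\adj(P)\Phi(Pu)$ has
degree exactly $n-1+2d$. In particular, $\deg\raw=3(n-1)$ for every $n\ge2$.
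\end{corollary}

\begin{proof}
Multiplication by $P$ raises the degree by at most one and produces
$\det(P)\Phi(Pu)$. Combine Lemma~\ref{lem:input} with~\eqref{eq:naive}, and
recall that $\deg J_n=n-1$.
\end{proof}

\subsection{Tridiagonal matrices and the main lower bound}

The preceding corollary uses the values of one extension at singular
matrices. To obtain a bound for every extension, we sum over the invertible
members of a linear space of matrices. This amounts to multiplying by the
determinant before summing, a device that also appears
in~\cite[Section~3]{Huang}. For tridiagonal matrices, the resulting sums can
be evaluated exactly.

\begin{lemma}[Tridiagonal sums]\label{lem:tri}
Let $m\ge2$, and let $\mathcal T_m$ be the set of invertible tridiagonal
$m\times m$ matrices over $\F_2$.
\begin{enumerate}
\item[(a)] If $h$ is a polynomial of degree at most $2m-3$ in the matrix
entries, then $\sum_{T\in\mathcal T_m}h(T)=0$.
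\item[(b)] For $k,l\in[m]$,
\[
\sum_{T\in\mathcal T_m}(T^{-1})_{1k}(T^{-1})_{ml}
=\begin{cases}1,&\{k,l\}=\{1,m\},\\0,&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A tridiagonal matrix has $3m-2$ free entries. The sum of $h$ over
$\mathcal T_m$ is the sum of $\det(T)h(T)$ over all values of these entries.
In (a), this product has degree at most $3m-3$, so the sum vanishes.

For (b), we must sum the formal polynomial
\[
\det(T)\,\adj(T)_{1k}\,\adj(T)_{ml}.
\]
It is homogeneous of degree $3m-2$. Its sum is therefore the coefficient of
the product $\mu$ of all free entries. The minor $\adj(T)_{1k}$ omits row
$k$, and $\adj(T)_{ml}$ omits row $l$. Hence every term has degree
$3-[r=k]-[r=l]$ in row $r$, where brackets denote indicators. The monomial
$\mu$ has degree $2$ in rows $1$ and $m$ and degree $3$ in every other row.
Its coefficient is thus zero unless $\{k,l\}=\{1,m\}$.

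For $(k,l)=(m,1)$, both minors are triangular:
\[
\adj(T)_{1m}=\prod_{r<m}T_{r,r+1},\qquad
\adj(T)_{m1}=\prod_{r<m}T_{r+1,r}.
\]
The coefficient of $\mu$ is then the coefficient of $\prod_rT_{rr}$ in
$\det T$, which is $1$.

For $(k,l)=(1,m)$, Jacobi's complementary minor identity gives
\[
(T^{-1})_{11}(T^{-1})_{mm}+(T^{-1})_{1m}(T^{-1})_{m1}
=\det(T_{rs})_{2\le r,s\le m-1}
\]
on $\mathcal T_m$, with the empty determinant equal to $1$. The right side
has degree $m-2$ and sums to zero by (a). This case therefore also has sum
$1$.
\end{proof}

Part (b) detects a failure of symmetry in a moment matrix. The next lemma
locates such a failure in a dimension equal to the wedge degree.

\begin{lemma}[Choice of coordinates]\label{lem:coords}
Suppose that $H:V\to V$ has wedge degree $m\ge2$. After conjugating $H$ by a
linear map, the map $G:\F_2^m\to\F_2^m$ formed by the first $m$ coordinates
of $H(z,0,\ldots,0)$ satisfies
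\[
M(G)_{1m}+M(G)_{m1}=1 .
\]
\end{lemma}

\begin{proof}
Choose a monomial $x_I$ of degree $m$ in $\omega_H$, and let $W$ be the span
of the $\e_i$ with $i\in I$. Then $\sum_{x\in W}\omega_H(x)\ne0$.
Equivalently, the alternating bilinear form
\[
\Omega(\alpha,\beta)=\sum_{x\in W}
\bigl(\alpha(x)\beta(H(x))+\beta(x)\alpha(H(x))\bigr)
\]
on the dual space $V^*$ is nonzero.

Let $N\subset V^*$ be the annihilator of $W$. We claim that
$\Omega(\alpha,\beta)=1$ for some pair that is linearly independent modulo
$N$. Suppose not. Given $\alpha\in N$ and $\beta\notin N$, choose $\gamma$
such that $\gamma,\beta$ are independent modulo $N$. This is possible because
$\dim V^*/N=m\ge2$. Then
\[
\Omega(\alpha,\beta)=\Omega(\alpha+\gamma,\beta)+\Omega(\gamma,\beta)=0 .
\]
The elements outside $N$ span $V^*$, so $\Omega$ descends to $V^*/N$. There
it vanishes on independent pairs by assumption, and on dependent pairs
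because it is alternating. This contradicts $\Omega\ne0$.

Take $\alpha,\beta$ as in the claim. Choose a basis $b_1,\ldots,b_m$ of $W$
whose first and last coordinate functions are $\alpha|_W$ and $\beta|_W$.
Extend it to a basis of $V$. By adding multiples of $b_1$ and $b_m$, we may
place the new vectors in $\ker\alpha\cap\ker\beta$. In this basis,
$\alpha=x_1$ and $\beta=x_m$, and the required identity is
$\Omega(\alpha,\beta)=1$.
\end{proof}

\begin{theorem}[Wedge lower bound]\label{thm:lower}
Let $1\le m\le n$. If $H:V\to V$ has degree $m-1$ and wedge degree $m$, then
\[
\ideg C_H=n+2m-3 .
\]
\end{theorem}

\begin{proof}
The upper bound is~\eqref{eq:naive}. If $m=1$, then $H$ is a nonzero constant
and Lemma~\ref{lem:output} applies. Assume $m\ge2$, and take the coordinates
and the map $G$ from Lemma~\ref{lem:coords}.

Consider the inputs
\[
P=\begin{pmatrix}T&0\\0&I_{n-m}\end{pmatrix}+\sum_{r=m}^{n-1}t_rE_{r+1,r},
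\qquad
u=(0,u_2,\ldots,u_m,0,\ldots,0)^{\T},
\]
where $T\in\mathcal T_m$ and the $t_r$ and $u_j$ range over $\F_2$. Each $P$
is block triangular with invertible diagonal blocks, so these inputs lie in
$\D$. Let $\Sigma(h)$ be the sum of a function $h$ over all of them.

A monomial with nonzero sum must contain all $n-m$ variables $t_r$ and all
$m-1$ variables $u_2,\ldots,u_m$. By Lemma~\ref{lem:tri}(a), it must also
contain at least $2m-2$ entries of $T$. Hence $\Sigma$ vanishes on every
polynomial of degree less than
\[
(n-m)+(m-1)+(2m-2)=n+2m-3 .
\]
Writing $v=C_H(P,u)$, it remains to prove that $\Sigma(v_n)=1$.

Let a prime denote the first $m$ coordinates of a vector. We first show that
\begin{equation}\label{eq:core}
\Sigma(v_n)=\sum_{T\in\mathcal T_m}\ \sum_{u':\,u_1=0}
\bigl(T^{-1}G(Tu')\bigr)_m .
\end{equation}
For $m=n$ this is the definition. For $m<n$, put
\[
y=H(Pu)=H(Tu',\,t_mu_m,\,0,\ldots,0).
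\]
The equation $Pv=y$ reads
\[
v'=T^{-1}y',\qquad v_{r+1}=y_{r+1}+t_rv_r\quad(m\le r<n).
\]
For $r>m$, neither $y$ nor $v_r$ depends on $t_r$, so
$\sum_{t_r}v_{r+1}=v_r$. Summing successively over
$t_{n-1},\ldots,t_{m+1}$ therefore replaces $v_n$ by
\[
v_{m+1}=y_{m+1}+t_m(T^{-1}y')_m .
\]
For fixed $t_m$ and $u$, the first term has degree at most $m-1\le2m-3$ in
$T$. It sums to zero by Lemma~\ref{lem:tri}(a). In the second term only
$t_m=1$ contributes, and then
\[
y'=G(Tu')+u_mK(Tu'),\qquad
K(z)=H(z,1,0,\ldots,0)'+H(z,0,0,\ldots,0)' .
\]
The map $K$ is obtained by summing over one variable of $H$, so
$\deg K\le m-2$. Thus $\adj(T)K(Tu')$ has degree at most $2m-3$ in $T$, and
it also sums to zero. This proves~\eqref{eq:core}.

Since $\deg G\le m-1$, we may apply~\eqref{eq:hyperplane} in dimension $m$ to
the inner sum. Lemma~\ref{lem:tri}(b) then gives
\[
\Sigma(v_n)
=\sum_{k,l}M(G)_{kl}\sum_{T\in\mathcal T_m}(T^{-1})_{1k}(T^{-1})_{ml}
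=M(G)_{1m}+M(G)_{m1}=1 .
\qedhere
\]
\end{proof}

\subsection{Degree reduction and the exact formula}

Theorem~\ref{thm:lower} covers the maps with $w(\Phi)=\deg\Phi+1$. For every
other nonzero map, the leading terms can be removed at small cost. The next
lemma is a Boolean analogue of the exactness of the Koszul complex, which
says that a polynomial vector field with $x\wedge\Phi(x)=0$ is a multiple of
$x$. The relations $x_i^2=x_i$ create additional cases in degrees $n-1$ and
$n$.

\begin{lemma}[Degree reduction]\label{lem:reduce}
Let $\Phi\ne0$ have degree $d\ge w(\Phi)$. There is a map $R:V\to V$ with
\[
\omega_R=0,\qquad \deg(\Phi+R)<d,\qquad
\ideg C_R\le2d-1+\varepsilon(\Phi).
\]
\end{lemma}

\begin{proof}
Nonzero constants have wedge degree $1$, so $d\ge1$. We distinguish three
cases.

\smallskip\noindent\emph{Case 1: $d=n$.}
Let $y$ be the coefficient vector of $x_{[n]}$ in $\Phi$, and set
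$R(x)=\delta_0(x)y$. Then $\omega_R=0$ and $\deg(\Phi+R)<n$. The map $C_R$
has the extension $\delta_0(u)\adj(P)y$, of degree at most $2n-1$.

\smallskip\noindent\emph{Case 2: $d\le n-1$ and $\varepsilon(\Phi)=0$.}
For $|I|=d$, let $a_{j,I}$ be the coefficient of $x_I$ in $\Phi_j$. The wedge
map has no monomial of degree $d+1$. Hence, for $|K|=d+1$ and $i\ne j$,
\begin{equation}\label{eq:koszul}
[i\in K]\,a_{j,K\setminus\{i\}}+[j\in K]\,a_{i,K\setminus\{j\}}=0 .
\end{equation}

We have $a_{j,I}=0$ whenever $j\notin I$. If $d\le n-2$, this follows
from~\eqref{eq:koszul} by taking $i\notin I\cup\{j\}$ and $K=I\cup\{i\}$. If
$d=n-1$, then $a_{j,I}=M(\Phi)_{jj}$ by Lemma~\ref{lem:moment}(c), and this
entry is zero because $\varepsilon(\Phi)=0$.

Now let $|L|=d-1$. For distinct $i,j\notin L$, equation~\eqref{eq:koszul}
with $K=L\cup\{i,j\}$ gives $a_{j,L\cup\{j\}}=a_{i,L\cup\{i\}}$. Call this
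common value $g_L$, and put
\[
g(x)=\sum_{|L|=d-1}g_Lx_L,\qquad R(x)=g(x)x .
\]
Then $\omega_R=0$, and $R$ and $\Phi$ have the same terms of degree $d$. The
extension $g(Pu)u$ of $C_R$ has degree at most $2d-1$.

\smallskip\noindent\emph{Case 3: $d=n-1$ and $\varepsilon(\Phi)=1$.}
By Lemma~\ref{lem:moment}(a), $M(\Phi)$ is symmetric. Its diagonal $y$ is
therefore nonzero. The function $h=\delta_0+\delta_y$ sums to zero over $V$,
so $\deg h\le n-1$. Define
\[
R_0(x)=h(x)y=\delta_0(x)y+h(x)x .
\]
Then $\omega_{R_0}=0$, $\deg R_0\le n-1$, and $M(R_0)=yy^{\T}$.

The map $C_{R_0}$ has the extension
\[
\delta_0(u)\adj(P)y+h(Pu)u,
\]
whose degree in the entries of $P$ is at most $n-1$. Regard it as a
multilinear polynomial in $u$. For invertible $P$, its coefficient of
$u_{[n]}$ is
\[
\sum_uC_{R_0}(P,u)=P^{-1}\sum_xR_0(x)=0 .
\]
Deleting all terms divisible by $u_{[n]}$ thus leaves an extension. It has
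degree at most $n-1$ in each of $P$ and $u$, so $\ideg C_{R_0}\le2n-2=2d$.

The map $\Phi+R_0$ has the same wedge map as $\Phi$, and its moment matrix is
alternating. If its degree is less than $d$, take $R=R_0$. Otherwise, apply
Case~2 to it and add the resulting map to $R_0$.
\end{proof}

\begin{theorem}[Exact intrinsic degree]\label{thm:main}
Let $n\ge2$, and let $\Phi:V\to V$ be nonzero. Write $d=\deg\Phi$,
$w=w(\Phi)$, and $\varepsilon=\varepsilon(\Phi)$. Then
\[
\ideg C_\Phi=\max\{\,n+2w-3,\ 2d-1+\varepsilon\,\}.
\]
\end{theorem}

\begin{proof}
Put $\rho=2d-1+\varepsilon$. Apply Lemma~\ref{lem:reduce} repeatedly, as long
as the current map is nonzero and has degree at least $w$. The wedge map
never changes. The first step removes a map whose conjugation map has
intrinsic degree at most $\rho$. At each later step the degree is at most
$d-1$, so the corresponding bound is at most $2d-2$. We obtain
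\[
\Phi=H+R,\qquad \omega_H=\omega_\Phi,\qquad \ideg C_R\le\rho,
\]
where $H=0$ if $w=-\infty$, and $\deg H=w-1$ otherwise. By
Theorem~\ref{thm:lower}, $\ideg C_H=n+2w-3$, with both sides equal to
$-\infty$ when $H=0$.

If $n+2w-3>\rho$, it follows that $\ideg C_\Phi=n+2w-3$. Assume from now on
that $n+2w-3\le\rho$. Then $\ideg C_\Phi\le\rho$, and we must prove the
reverse inequality. Note that $d\ge1$, since $d=0$ would give $w=1$ and
$\rho=-1$.

Suppose that $d\le n-1$ and $\varepsilon=0$. On $\D$ we have
$\Phi(Pu)=P\,C_\Phi(P,u)$. Lemma~\ref{lem:input} gives
$\ideg C_\Phi\ge2d-1=\rho$.

Suppose that $d=n$. Then $y=\sum_x\Phi(x)$ is nonzero, and
\[
\sum_uC_\Phi(P,u)_n=(P^{-1}y)_n .
\]
Summing an extension over $u$ lowers its degree by at least $n$.
Lemma~\ref{lem:output} therefore gives $\ideg C_\Phi\ge n+(n-1)=\rho$.

Finally, suppose that $\varepsilon=1$, so that $d=n-1$ and $\rho=2n-2$. Our
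assumption excludes $w=n$. Hence $M(\Phi)$ is symmetric with nonzero diagonal
$y$, and $q^{\T}M(\Phi)q=q^{\T}y$ for every $q\in V$.
By~\eqref{eq:hyperplane},
\[
\sum_{u:\,u_n=0}C_\Phi(P,u)_n=(P^{-1}y)_n .
\]
This is a sum over $n-1$ variables, so Lemma~\ref{lem:output} gives
$\ideg C_\Phi\ge(n-1)+(n-1)=\rho$.
\end{proof}

\begin{corollary}[Gap below the maximum]\label{cor:gap}
Let $n\ge4$ and $\Phi:V\to V$. If $M(\Phi)$ is not symmetric, then
$\ideg C_\Phi=3n-3$. If it is symmetric, then $\ideg C_\Phi\le3n-5$. The
second case includes every involution and accounts for exactly a
$2^{-n(n-1)/2}$ fraction of all maps.
\end{corollary}

\begin{proof}
The second term in Theorem~\ref{thm:main} is at most $2n-1\le3n-5$. The
degree statements and the assertion about involutions now follow from
Lemma~\ref{lem:moment}. The linear map $\Phi\mapsto M(\Phi)$ is onto, because
it sends $\delta_{\e_i}\e_j$ to $E_{ij}$. A uniformly random map therefore
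has a uniformly random moment matrix.
\end{proof}

\section{Degrees of the Inversion Formulations}\label{sec:inversion}

We now identify $V$ with $\F_{2^n}$ through any fixed basis and write
$J_n(x)=x^{-1}$, with $0^{-1}=0$. We use the standard fact that, for
$1\le s\le2^n-1$, the degree of $x\mapsto x^s$ is the number of ones in the
binary expansion of $s$~\cite{CarletBook}.

\subsection{Inversion and the AES S-box}

\begin{theorem}[Intrinsic degree of inversion]\label{thm:inversion}
For every $n\ge3$,
\[
\ideg J_n(u)=n-1,\qquad
\ideg J_n(Pu)=2n-2,\qquad
\ideg\bigl(P^{-1}J_n(Pu)\bigr)=3n-5 .
\]
\end{theorem}

\begin{proof}
Since $J_n(x)=x^{2^n-2}$, we have $\deg J_n=n-1$. Fixing $P=I$ gives the
first equality, and Lemma~\ref{lem:input} gives the second.

Inversion is an involution with fixed points $0$ and $1$. By
Lemma~\ref{lem:moment}, $w(J_n)\le n-1$ and $\varepsilon(J_n)=1$. The map
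$(x,y)\mapsto x^2y+xy^2$ is $\F_2$-bilinear and alternating, so it is a
linear function of $x\wedge y$. At $y=x^{-1}$ it equals $x+x^{-1}$, which has
degree $n-1$. Hence $w(J_n)=n-1$, and Theorem~\ref{thm:main} gives
\[
\ideg C_{J_n}=\max\{3n-5,\ 2n-2\}=3n-5 .
\qedhere
\]
\end{proof}

For $n\ge4$, an optimal extension has a short description. Let $\Tr$ be the
trace to $\F_2$. Expanding $x\Tr(x^{-1})$ gives
\[
x^{-1}=x\Tr(x^{-1})+x^{2^n-1}+H_n(x),\qquad
H_n(x)=\sum_{j=2}^{n-1}x^{2^n-2^j},
\]
and $\deg H_n=n-2$. If $\mathbf 1\in V$ represents the identity of the field,
then
\[
\Tr\bigl(J_n(Pu)\bigr)\,u\;+\;\bigl(1+\delta_0(u)\bigr)\adj(P)\mathbf 1
\;+\;\adj(P)H_n(Pu)
\]
agrees with $P^{-1}J_n(Pu)$ on $\D$. Its three terms have degrees at most
$2n-1$, $2n-1$, and $3n-5$.

The saving of two degrees can be lost when inversion is followed by an affine
map. The AES S-box has the form
\[
S(x)=c+\sum_{i=0}^{7}\lambda_i(x^{-1})^{2^i}
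\]
over $\F_{2^8}$. In the usual hexadecimal notation,
$\lambda_3=\mathtt{25}$ and $\lambda_5=\mathtt{01}$; see, for
example,~\cite[Section~2.4]{ZZb}.

\begin{corollary}[Intrinsic degree of the AES S-box]
We have $\ideg C_S=21$, whereas $\ideg C_{J_8}=19$.
\end{corollary}

\begin{proof}
The sum of $x^k$ over the nonzero field elements is $1$ if $255$ divides $k$,
and $0$ otherwise. Hence
\[
\sum_x\bigl(x^8S(x)+xS(x)^8\bigr)=\lambda_3+\lambda_5^{8}=\mathtt{24}\ne0 .
\]
The summand is an $\F_2$-linear function of $x\wedge S(x)$, so $w(S)=8$.
Apply Theorems~\ref{thm:main} and~\ref{thm:inversion}.
\end{proof}

\subsection{Reversing the change-of-basis matrix}

A basis can equally well be described by $Q=P^{-1}$, which converts reference
coordinates into coordinates in that basis. The valid inputs $(Q,u)$ again
form the set $\D$, but the degrees are different. The upper bounds below use
the graph indicator method of Carlet~\cite{CarletGraph}.

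\begin{proposition}[Degrees under the reverse encoding]\label{prop:reverse}
For $n\ge3$, the maps $J_n(Q^{-1}u)$ and $QJ_n(Q^{-1}u)$ have intrinsic
degrees $n$ and $n+1$, respectively, in the variables $(Q,u)$.
\end{proposition}

\begin{proof}
For invertible $Q$,
\[
J_n(Q^{-1}u)=\sum_{x\in V}\delta_0(Qx+u)\,J_n(x).
\]
For each fixed $x$, the vector $Qx+u$ is linear in $(Q,u)$. This gives the
upper bounds $n$ and $n+1$. It suffices to prove the second lower bound,
since multiplication by $Q$ raises the degree by at most one.

The matrix $M=M(J_n)$ has a nonzero diagonal entry, so $a^{\T}Ma=1$ for some
$a\in V$. Take an invertible matrix with first three rows
$q_1^{\T},q_2^{\T},a^{\T}$. Obtain $Q$ by adding $sa^{\T}$ to its first row
and $ta^{\T}$ to its second, where $s,t\in\F_2$. Each such $Q$ is invertible.
By~\eqref{eq:hyperplane},
\[
\sum_{s,t}\ \sum_{u:\,u_1=0}\bigl(QJ_n(Q^{-1}u)\bigr)_2
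=\sum_{s,t}(q_1+sa)^{\T}M(q_2+ta)=a^{\T}Ma=1 .
\]
Lemma~\ref{lem:test}(b) applies with $k=n+1$.
\end{proof}

\section{Joint ANF Leap of the Extensions}\label{sec:leap}

We turn to the second measure of~\cite{ZZa}. We compute it first for the
adjugate extension and then determine its range over all extensions.

\begin{definition}[Joint ANF leap~\cite{ZZa}]
The \emph{joint ANF support} $\mathcal A(f)$ of a nonzero Boolean map $f$
consists of the sets of variables whose product occurs in some coordinate of
$f$. The \emph{joint ANF leap} is
\[
L(f)=\min\ \max_t\ \bigl|A_t\setminus(A_1\cup\cdots\cup A_{t-1})\bigr|,
\]
with the minimum running over all orderings $A_1,A_2,\ldots$ of
$\mathcal A(f)$.
\end{definition}

We use two results of Zhang and Zhang~\cite{ZZa}.
\begin{enumerate}
\item[(Z1)] Every set in $\mathcal A(\raw)$ has at least $n$ elements.
\item[(Z2)] For invertible $P$ and $P'$, the maps $C_{J_n}(P,\cdot)$ and
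$C_{J_n}(P',\cdot)$ coincide if and only if $P'P^{-1}$ is a power of the
Frobenius automorphism.
\end{enumerate}

\subsection{The adjugate extension}

\begin{theorem}[Leap of the adjugate extension]\label{thm:adjleap}
For every $n\ge2$, we have $L(\raw)=n$.
\end{theorem}

\begin{proof}
The lower bound follows from (Z1). That statement also shows that, for a set
$A$ of $n$ variables, the coefficient vector of $A$ equals the value of
$\raw$ at the indicator vector of $A$.

Choose $r$ such that $\e_r$ does not represent the identity of the field.
Then $J_n(\e_r)\notin\{0,\e_r\}$, so $J_n(\e_r)_k=1$ for some $k\ne r$. Let
$P$ be obtained from any permutation matrix by deleting the one in row $k$.
Let $i$ be its zero column, and let $j$ satisfy $P\e_j=\e_r$. Then
$\adj(P)=E_{ik}$, and
\[
\raw(P,\e_j)=E_{ik}J_n(\e_r)=\e_i\ne0 .
\]
Thus $u_j$ and the $n-1$ nonzero positions of $P$ form a set in
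$\mathcal A(\raw)$.

As the permutation varies, these sets cover every $u_j$ and every matrix
variable outside row $k$. List them first. Each has size $n$, and afterwards
only the $n$ variables of row $k$ remain. No step can then introduce more
than $n$ variables.
\end{proof}

\subsection{Arbitrary extensions}

\begin{theorem}[All possible leaps]\label{thm:leaps}
Let $n\ge3$. The set of joint ANF leaps of the extensions of $P^{-1}J_n(Pu)$
is
\[
\{1,2,\ldots,n+1\}.
\]
Moreover, some extension has leap $1$ and degree $3n-5$.
\end{theorem}

\begin{proof}
Let $f$ be an extension. It is nonconstant, so $L(f)\ge1$. For the upper
bound, suppose that changing a variable $z$ from $1$ to $0$ in an input $X$
changes the value of $f$. Then some set in $\mathcal A(f)$ contains $z$ and
consists of variables equal to $1$ in $X$.

Apply this observation to $(I,\e_j)$ and $(I,0)$. For each $j$, it gives a
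support set of size at most $n+1$ that contains $u_j$. List these sets first.

Next fix a position $(a,b)$, and choose a permutation matrix $\Pi$ with
$\Pi_{a'b}=1$ for some $a'\ne a$. Then
\[
\Pi+E_{ab}=(I+E_{aa'})\Pi
\]
is invertible. The map $I+E_{aa'}$ fixes exactly $2^{n-1}$ vectors. A
nonidentity Frobenius power fixes a proper subfield, which has at most
$2^{n/2}<2^{n-1}$ elements. By (Z2), there is a vector $u$ with
$f(\Pi+E_{ab},u)\ne f(\Pi,u)$. Hence some support set contains $p_{ab}$ and
has at most $n+1$ matrix variables. List these sets next, omitting
repetitions. All the $u_j$ have already appeared, so each step introduces at
most $n+1$ variables. Every variable is now covered, and $L(f)\le n+1$.

We now realize each value. The extension $f_0=\det(P)\raw$ vanishes on all
inputs with at most $n$ ones, because such an input has singular $P$ or
$u=0$. All its monomials therefore have degree at least $n+1$, and
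$L(f_0)=n+1$. Theorem~\ref{thm:adjleap} supplies the value $n$. For
$1\le\ell<n$, let $s_\ell$ be the sum of all squarefree monomials of degree
$\ell$ in the $n^2+n$ variables, and consider the extension
\[
f_0+(1+\det P)\,s_\ell\,\e_1 .
\]
Every monomial in the ANF of a multiple of $\det P$ has degree at least $n$.
The support sets of size less than $n$ are thus exactly the sets of size
$\ell$. They cover all variables, so the leap is $\ell$.

Finally, take an extension $f$ of degree $3n-5$, which exists by
Theorem~\ref{thm:inversion}. Let $\lambda$ be the sum of the variables whose
singletons are missing from $\mathcal A(f)$. The extension
$f+(1+\det P)\lambda\e_1$ has every singleton in its support, so its leap is
$1$. The added term has degree at most $n+1\le3n-5$, so the degree is still
$3n-5$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Degree and leap under changes of extension.}
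Table~\ref{tab:summary} collects the results for the complete raw task. Its
first row agrees with the exhaustive computations for $n=3,4$
in~\cite{ZZa}. The growth of the degree like $3n$ is forced by the values on
valid inputs, whereas those values force no growth of the leap.

\begin{table}[ht]
\centering
\caption{Extensions of $P^{-1}J_n(Pu)$ for $n\ge3$.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
 & Degree & Joint ANF leap\\
\midrule
Adjugate extension & $3n-3$ & $n$\\
Minimum over extensions (attained simultaneously) & $3n-5$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The ordering of the three formulations by leap can even be reversed. The
extension $\det(P)J_n(u)$ of the reference task has no monomial of degree at
most $n$, so its leap is at least $n+1$. The usual mixed extension has leap
$2$, and the raw task has an extension of leap $1$. None of these choices
changes a training or test example drawn from $\D$.

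\paragraph{Intrinsic degree and learning difficulty.}
For $n\ge4$, intrinsic degree strictly orders the three formulations, in the
same order as the learning difficulty reported in~\cite{ZZa}. It does not
account for all of those observations. At $n=3$, the mixed and raw tasks both
have intrinsic degree $4$, although their reported exact accuracies are about
$0.63$ and $0.27$. We prove no statement about learning.
Proposition~\ref{prop:reverse} does suggest a further experiment, since
supplying $P^{-1}$ preserves the information in the input while lowering the
intrinsic degree of the raw task from $3n-5$ to $n+1$.

\section{Conclusion}

We determined the least degree needed to evaluate an arbitrary map on
$\F_2^n$ in a basis given as input. For inversion with $n\ge3$, the bound
$3(n-1)$ of Zhang and Zhang is exact for the adjugate extension and can be
lowered by exactly two over all extensions. The saving occurs because
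inversion is an involution, and it is absent for the AES S-box and for almost
every map. Their leap bound $n$ is also exact for the adjugate extension.
Other extensions can raise it by at most one, and can lower it to $1$.

The lower bounds concern exact evaluation on all valid inputs. Polynomials
that may err on a small fraction of inputs, and the corresponding formula
over larger base fields, remain to be studied.

\begin{thebibliography}{9}

\bibitem{ABM}
E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz.
SGD learning on neural networks: leap complexity and saddle-to-saddle
dynamics. In \emph{Conference on Learning Theory}, 2023.

\bibitem{BC}
C.~Boura and A.~Canteaut.
On the influence of the algebraic degree of $F^{-1}$ on the algebraic degree
of $G\circ F$. \emph{IEEE Transactions on Information Theory}, 59(1), 2013.

\bibitem{CarletGraph}
C.~Carlet.
Graph indicators of vectorial functions and bounds on the algebraic degree of
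composite functions. IACR Cryptology ePrint Archive, Paper 2020/372, 2020.

\bibitem{CarletBook}
C.~Carlet.
\emph{Boolean Functions for Cryptography and Coding Theory}.
Cambridge University Press, 2021.

\bibitem{CFS}
C.~Carlet, S.~Feukoua, and A.~S\u{a}l\u{a}gean.
On the algebraic degree stability of vectorial Boolean functions when
restricted to affine subspaces. arXiv:2504.03307, 2025.

\bibitem{Huang}
H.~Huang.
Linear preservers of determinantal loci and rank strata.
arXiv:2611.31807, 2026.

\bibitem{Lai}
X.~Lai.
Higher order derivatives and differential cryptanalysis.
In \emph{Communications and Cryptography}, Kluwer, 1994.

\bibitem{ZZa}
Z.~Zhang and N.~Zhang.
Representation redundancy and structural complexity in finite-field
inversion. arXiv:2609.04583, 2026.

\bibitem{ZZb}
Z.~Zhang and N.~Zhang.
Basis rigidity of the AES S-box and generic rigidity of inversion under
affine transformations. arXiv:2609.13644, 2026.

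\end{thebibliography}

\end{document}
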